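# Local and uniform stochastic equicontinuity under weak dependence

Claude

*Autonomous unpublished manuscript*

### How much dependence does it take to separate them?

Stochastic equicontinuity at every point of a compact parameter space is in general much weaker than uniform stochastic equicontinuity. This paper determines under which mixing conditions the two concepts coincide for pointwise measurable empirical processes with integrable envelopes. No entropy condition is imposed, and the data may be heterogeneous. Under $\phi$-mixing the concepts coincide at any mixing rate, provided the largest normalized summand is negligible. Under absolute regularity they coincide if $u\,a^{-1}(u)H(u)^2\to0$ as $u\to0$, where $a$ bounds the strong mixing coefficients and $H$ bounds the upper quantiles of the envelopes. Every pair $(a,H)$ violating this condition admits a stationary counterexample. Without absolute regularity, no strictly positive bound on the $\rho$-mixing or strong mixing coefficients is sufficient, even for bounded summands. For stationary absolutely regular data with an arbitrary mixing rate, asymptotic $L_p$ equicontinuity at every point implies uniform stochastic equicontinuity if $p>2$, but not if $p=2$.

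*Key words:* Stochastic equicontinuity; Empirical processes; Absolute regularity; Strong mixing

## 1. Introduction

Two different conditions on a sequence of random functions $Q_n(\theta)$ go by the name of stochastic equicontinuity. The local condition asks that the oscillation of $Q_n$ near any given parameter value be small in probability. It justifies replacing $Q_n(\hat\theta_n)$ by $Q_n(\bar\theta)$ when $\hat\theta_n$ is consistent for $\bar\theta$; see, e.g., Andrews (1994). The uniform condition asks that the largest such oscillation be small in probability. It is the condition behind uniform laws of large numbers and functional central limit theorems [Pollard (1990), Newey (1991), Andrews (1992)], and it allows $\bar\theta$ to be replaced by any random sequence.

Pötscher and Prucha (1994) separated the two concepts, calling them $\mathrm{AL_0EC}$ and $\mathrm{AL_0UEC}$. They showed that compactness of the parameter space closes the gap between the almost sure versions, but not between the versions in probability. Their counterexample is a spike at a random location, which is unlikely to lie near any given point but always lies somewhere. Their footnote 8 closes the gap when the local probabilities vanish faster than the reciprocal covering numbers.

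The random functions of econometrics, however, are mostly normalized sums of many weakly dependent terms. For such a sum to have a spike at a random location, many observations must agree on that location. It is therefore natural to ask how much dependence is needed before the two concepts differ. For empirical processes with uniformly bounded summands on a compact parameter space we obtain the following answer.

| Dependence condition | Does the local concept imply the uniform one? |
|---|---|
| $\phi$-mixing | Yes, at any rate |
| Absolute regularity with $\alpha(m)\le a(m)$, $a$ nonincreasing | For all such processes if and only if $a(m)=o(1/m)$ |
| $\rho$-mixing or strong mixing | Not in general, whatever positive rate is prescribed |

We also find the exact form of the second condition for unbounded summands. For stationary absolutely regular data we give a necessary and sufficient condition that involves no mixing rate.

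The closest antecedent is the theorem of Itô and Nisio (1968) that the oscillation function of a separable, mean-square continuous Gaussian process is nonrandom. For such a process, almost sure continuity at each point thus implies continuity of the paths. Cambanis, Nolan, and Rosiński (1990) study the corresponding question for infinitely divisible processes. For sums of independent terms an asymptotic analogue is within easy reach of known concentration inequalities [Ledoux and Talagrand (1991), Boucheron, Lugosi, and Massart (2013)], and we treat that case as a starting point rather than as a contribution. For dependent data, results such as those of Andrews and Pollard (1994), Arcones and Yu (1994), and Doukhan, Massart, and Rio (1995) derive the uniform concept from entropy conditions. We know of no earlier result for mixing data that derives it from the local concept alone.

Section 2 collects the definitions. Section 3 gives an equivalence theorem for sums of dependent random functions, which section 4 applies to sample averages and empirical processes. Section 5 shows that under stationarity moments can take the place of mixing rates. Section 6 contains the counterexamples. The remaining proofs are in the appendix.

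## 2. Equicontinuity and mixing concepts

### 2.1. Equicontinuity concepts

Let $(\Theta,\rho)$ be a metric space with open balls $B(\theta',\delta)$. For $f:\Theta\to\mathbb R$ put

$$w(f,\theta',\delta)=\sup_{\theta\in B(\theta',\delta)}|f(\theta)-f(\theta')|,\qquad w(f,\delta)=\sup_{\theta'\in\Theta}w(f,\theta',\delta).$$

We assume pointwise measurability throughout. That is, there is a countable $\Theta_0\subseteq\Theta$ such that each $\theta$ is the limit of a sequence in $\Theta_0$ along which all functions under consideration converge, for every $\omega$, to their values at $\theta$. All suprema below are then countable suprema, and random functions may be regarded as random elements of $\mathbb R^{\Theta_0}$. The following terminology is that of Pötscher and Prucha (1994).

**Definition 2.1.** The sequence $Q_n$ is $\mathrm{AL_0EC}$, $\mathrm{UAL_0EC}$, or $\mathrm{AL_0UEC}$ if, respectively, for every $\varepsilon>0$ and as $\delta\to0$,

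$$\limsup_{n}\mathrm P(w(Q_n,\theta',\delta)>\varepsilon)\to0\quad\text{for each }\theta'\in\Theta,\tag{2.1a}$$

$$\sup_{\theta'\in\Theta}\limsup_{n}\mathrm P(w(Q_n,\theta',\delta)>\varepsilon)\to0,\tag{2.1b}$$

$$\limsup_{n}\mathrm P(w(Q_n,\delta)>\varepsilon)\to0.\tag{2.1c}$$

For $p>0$, the properties $\mathrm{AL_pEC}$, $\mathrm{UAL_pEC}$, and $\mathrm{AL_pUEC}$ are defined by replacing $\mathrm P(w>\varepsilon)$ with $\mathrm Ew^p$.

**Remark 2.1.** Clearly (2.1c) $\Rightarrow$ (2.1b) $\Rightarrow$ (2.1a). For compact $\Theta$ and any $p\ge0$, $\mathrm{AL_pEC}$ and $\mathrm{UAL_pEC}$ are equivalent [Pötscher and Prucha (1994, lemma A.2)]. We state the positive results for totally bounded $\Theta$ in terms of $\mathrm{UAL_pEC}$. On a compact space they therefore require only equicontinuity at each point.

### 2.2. Mixing concepts

For $\sigma$-fields $\mathscr G$ and $\mathscr H$ let

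$$\alpha(\mathscr G,\mathscr H)=\sup|\mathrm P(A\cap E)-\mathrm P(A)\mathrm P(E)|,\qquad\phi(\mathscr G,\mathscr H)=\sup|\mathrm P(E\mid A)-\mathrm P(E)|,$$

where $A\in\mathscr G$, $\mathrm P(A)>0$, and $E\in\mathscr H$. Let $\beta(\mathscr G,\mathscr H)$ be the total variation distance between the joint law and the product law on $\mathscr G\otimes\mathscr H$, i.e., the largest difference in the probability of an event. Let $\lambda(\mathscr G,\mathscr H)$ be the maximal correlation between square integrable variables measurable with respect to the two $\sigma$-fields. Then $\alpha\le\beta\le\phi$ and $\alpha\le\lambda$.

For a sequence $(q_t)$, the numbers $\alpha(m)$, $\beta(m)$, $\phi(m)$, and $\lambda(m)$ are the suprema over $s$ of these coefficients between $\sigma(q_t:t\le s)$ and $\sigma(q_t:t\ge s+m)$. Their convergence to zero defines strong mixing, absolute regularity, $\phi$-mixing, and $\rho$-mixing, respectively. We use three standard facts.

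**(M1)** Adjoining an independent copy of a sequence at most doubles $\alpha$, $\beta$, and $\phi$ [Bradley (2005, section 5)].

**(M2)** If $\beta(\sigma(Y_1,\dots,Y_j),\sigma(Y_{j+1}))\le b$ for all $j<k$, then the law of $(Y_1,\dots,Y_k)$ is within $(k-1)b$ in total variation of the product of its marginals. This follows by induction.

**(M3)** For two jointly Gaussian families, $\lambda$ equals the supremum of the correlations between their linear combinations [Kolmogorov and Rozanov (1960)].

## 3. An equivalence theorem for sums of dependent random functions

Let $Q_n=\sum_{l=1}^{m_n}X_{nl}$, where the $X_{nl}$ are random functions. In the applications they are sums over consecutive blocks of observations. Let $\alpha_n$, $\beta_n$, and $\phi_n$ be the maxima over $l$ of the respective coefficients between $\sigma(X_{ni}:i\le l)$ and $\sigma(X_{ni}:i\ge l+2)$.

**Assumption 3.1.** (a) $\beta_n\to0$.

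(b) $\min(m_n\alpha_n,\phi_n)\to0$.

(c) There are nonrandom functions $c_{nl}$ such that for every $\varepsilon>0$

$$\limsup_n\mathrm P\Big(\max_{l\le m_n}w(X_{nl}-c_{nl},\delta)>\varepsilon\Big)\to0\quad\text{as }\delta\to0.$$

**Theorem 3.1.** *Let $(\Theta,\rho)$ be totally bounded and let Assumption 3.1 hold. Then $Q_n$ is $\mathrm{AL_0UEC}$ if and only if it is $\mathrm{UAL_0EC}$.*

The theorem involves no stationarity, no moments, and no particular normalization.

**Remark 3.1.** (i) The usual treatment of absolutely regular data couples the odd blocks and the even blocks with independent ones. That route is not available here. It would require $m_n\beta_n\to0$. Moreover, the hypothesis $\mathrm{UAL_0EC}$ concerns only the full sum, in which the odd and even blocks may cancel.

(ii) We instead merge the summands into groups whose number is bounded in $n$ and each of which has a small global modulus. The groups are chosen from the distribution of the partial sums, and local equicontinuity is what bounds their number (Lemma A.3). Only boundedly many couplings are then needed, so that $\beta_n$ may vanish arbitrarily slowly.

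(iii) None of the three conditions can be omitted. If $m_n=1$, then (a) and (b) hold for any $Q_n$. Next take blocks of length $\lceil n^{1/4}\rceil$ in the examples of section 6. Example 1 with $a(m)=1/m$ and $H\equiv1$ satisfies (a) and (c). Example 2 with $a(m)=e^{-m}$ satisfies (b) and (c).

## 4. Sample averages and empirical processes

In sections 4 and 5, $(\Theta,\rho)$ is totally bounded and $(q_t)$ is a sequence of random functions whose envelopes $d_t=\sup_\theta|q_t(\theta)|$ are integrable.

### 4.1. Sufficient conditions

For sample averages no mixing rate is needed under the customary domination condition.

**Corollary 4.1.** *Suppose that $\beta(m)\to0$ and that $\limsup_n n^{-1}\sum_{t=1}^n\mathrm Ed_t\mathbf 1(d_t>M)\to0$ as $M\to\infty$. Then $n^{-1}\sum_{t=1}^nq_t$ is $\mathrm{AL_0UEC}$ if and only if it is $\mathrm{UAL_0EC}$.*

In the rest of the main text $Q_n$ denotes the empirical process

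$$Q_n(\theta)=n^{-1/2}\sum_{t=1}^n[q_t(\theta)-\mathrm Eq_t(\theta)].\tag{4.1}$$

Let $a(m)\ge0$ be a nonincreasing sequence tending to zero, and put $a^{-1}(u)=\min\{m\ge1:a(m)\le u\}$. Let $H:(0,1)\to[0,\infty)$ be nonincreasing. Consider the conditions

$$\mathrm P(d_t>H(u))\le u\quad\text{for all }t\text{ and all }u\in(0,1),\tag{4.2}$$

$$u\,a^{-1}(u)\,H(u)^2\to0\quad\text{as }u\to0.\tag{4.3}$$

**Theorem 4.2.** *The empirical process (4.1) is $\mathrm{AL_0UEC}$ if and only if it is $\mathrm{UAL_0EC}$, provided that either*

(a) *$\phi(m)\to0$ and $n^{-1/2}\max_{t\le n}d_t\to0$ in probability, or*

(b) *$\beta(m)\to0$, $\alpha(m)\le a(m)$ for all $m$, and (4.2) and (4.3) hold.*

**Remark 4.1.** (i) For constant $H>0$, (4.3) says that $a(m)=o(1/m)$. If $\sup_t\mathrm Ed_t^s<\infty$ for some $s>2$, we may take $H(u)=Cu^{-1/s}$, and (4.3) says that $a(m)=o(m^{-s/(s-2)})$.

(ii) Condition (4.3) is a weak-type version of the condition $\int_0^1a^{-1}(u)H(u)^2\,du<\infty$ of Doukhan, Massart, and Rio (1994), and is implied by it. The truncation used in the proof follows their quantile method; see also Rio (2017). Related weak-type conditions occur in Giraudo (2017).

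(iii) Suppose that $\Theta$ is compact, that (a) or (b) holds, and that the finite-dimensional distributions of $Q_n$ converge. By Theorem 4.2 and Pollard (1990, theorem 10.2), $Q_n$ then converges weakly to a process with continuous paths if and only if it is stochastically equicontinuous at each point.

### 4.2. Sharpness of the conditions

In Theorem 4.2(b) the rate is imposed on $\alpha(m)$ only, and absolute regularity enters as a qualitative assumption. The next result shows that the rate condition is exact, even if it is imposed on $\beta(m)$. It also shows that no positive rate for $\alpha(m)$ can replace the qualitative assumption.

**Theorem 4.3.** *Let $\Theta=[0,1]$.*

(a) *Let $(a,H)$ be any pair as above for which (4.3) fails. Then there is a strictly stationary sequence of continuous random functions, with integrable envelopes satisfying (4.2) and with $\beta(m)\le a(m)$ for all $m$, such that $Q_n$ is $\mathrm{AL_0EC}$ but not $\mathrm{AL_0UEC}$. If $a(m)>0$ for all $m$, the sequence can be chosen so that $Q_n$ is also $\mathrm{AL_2EC}$.*

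(b) *Let $a(m)$ be any sequence of strictly positive numbers. Then there is a strictly stationary sequence with $\alpha(m)\le\lambda(m)\le a(m)$ for all $m$, whose paths lie in a fixed equicontinuous family bounded by one, such that $Q_n$ is $\mathrm{AL_4EC}$ but not $\mathrm{AL_0UEC}$.*

## 5. Moments versus mixing rates

For stationary absolutely regular data, the gap between the two concepts is described exactly by a tail condition.

**Theorem 5.1.** *Let $(q_t)$ be strictly stationary with $\beta(m)\to0$. Then the empirical process (4.1) is $\mathrm{AL_0UEC}$ if and only if it is $\mathrm{UAL_0EC}$ and*

$$c(\delta):=\limsup_{x\to\infty}\,x^2\limsup_{n\to\infty}\mathrm P(w(Q_n,\delta)>x)\to0\quad\text{as }\delta\to0.\tag{5.1}$$

Condition (5.1) concerns only very large values of the modulus. Any moment bound of order above two implies it, however large the constant in the bound. This gives the following result.

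**Corollary 5.2.** *Let $(q_t)$ be strictly stationary with $\beta(m)\to0$, and let $p>2$. If $Q_n$ is $\mathrm{UAL_pEC}$, then it is $\mathrm{AL_rUEC}$ for all $0\le r<p$. For $p=2$ the implication fails even with $r=0$, $\Theta=[0,1]$, $|q_t|\le1$, and $\beta(m)\le1/m$.*

By Theorem 4.3(b), neither result remains true if absolute regularity is replaced by $\rho$-mixing.

## 6. Counter examples

This section proves Theorem 4.3. We first work on a tree and then pass to $[0,1]$.

To each nonempty finite binary word $v$ attach a nonempty finite set $\Theta_v$, whose points are said to carry the word $v$. The length of $v$ is called their level. Let $\Theta$ be the disjoint union of these sets and the set of infinite binary words, each of which carries itself. The distance between two distinct points is $2^{-j}$, where $j$ is the length of the longest common prefix of their words. This makes $\Theta$ a compact ultrametric space in which the points of finite level are isolated.

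In both examples $q_t$ has mean zero and vanishes at the infinite words. Fix an infinite word $\xi$ and $j\ge1$. For $k\ge j$ let $M_{kn}$ be the maximum of $|Q_n|$ over the points of level $k$ whose words begin with the first $j$ letters of $\xi$. Then

$$w(Q_n,\xi,2^{1-j})=\sup_{k\ge j}M_{kn},\qquad w(Q_n,2^{1-k})\ge|Q_n(\theta)|\ \text{ for every $\theta$ of level }k.\tag{6.1}$$

### Example 1: Rare episodes at random locations

Suppose that (4.3) fails. Choose $c>0$ and $u_k\in(0,1)$ with $u_{k+1}\le u_k/2$ and $u_ka^{-1}(u_k)H(u_k)^2\ge c$. Put

$$L_k=\max\{1,\lfloor a^{-1}(u_k)/2\rfloor\},\qquad p_k=\frac{u_k}{16L_k},\qquad h_k^2=\frac{c}{3u_kL_k}.$$

Since $L_k\ge a^{-1}(u_k)/3$, we have $h_k\le H(u_k)$. Also $p_{k+1}\le p_k/2$ and $p_kL_k^2h_k^2=c_0:=c/48$.

Let $\Theta_v=\{v\}$. For each level $k$ and each $s\in\mathbb Z$ draw a Bernoulli variable $e_{ks}$ with mean $p_k$, a fair sign $\sigma_{ks}$, and a uniformly distributed word $v_{ks}$ of length $k$, all independently. An episode of level $k$ starts at $s$ if $e_{ks}=1$ and $e_{ks'}=0$ for $s-L_k<s'<s$. In that case put

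$$q_t(v_{ks})=\sigma_{ks}h_k\quad\text{for }s\le t<s+L_k.$$

All other values of $q_t$ are zero. Episodes of the same level do not overlap.

*The envelope.* Level $k$ is active at time $t$ with probability at most $u_k/16$. Hence only finitely many levels are active at any time, and $q_t$ is continuous, outside a null set that we discard. Furthermore $\mathrm Ed_t\le\sum_kh_ku_k<\infty$. Since $h_k>H(u)$ implies $u_k<u$, we get $\mathrm P(d_t>H(u))\le\sum_{u_k<u}u_k/16\le u$. This is (4.2).

*Mixing.* Recompute $(q_t)_{t\ge m}$ after replacing all variables with $s\le0$ by independent copies. The result has the original law and is independent of $(q_t)_{t\le0}$. Hence $\beta(m)$ is at most the probability that something changes.

Level $k$ of $(q_t)_{t\ge m}$ uses only the variables with $s\ge m-2L_k+2$. It can therefore change only if $m\le2L_k-2$, and then with probability at most $4L_kp_k=u_k/4$. For such $k$ we have $m<a^{-1}(u_k)$, i.e., $u_k<a(m)$. Summing over these $k$ gives $\beta(m)\le a(m)$.

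*Failure of $\mathrm{AL_0UEC}$.* Let $n=\lceil1/p_k\rceil$. Consider the event that exactly one $s\in[2-L_k,n]$ has $e_{ks}=1$, and that this $s$ lies in $[1,n-L_k+1]$. Its probability is

$$(n-L_k+1)p_k(1-p_k)^{n+L_k-2}\to e^{-1}\quad\text{as }k\to\infty.$$

On this event $|Q_n(v_{ks})|=L_kh_kn^{-1/2}$, which tends to $\sqrt{c_0}$. By (6.1), $Q_n$ is not $\mathrm{AL_0UEC}$.

*Local equicontinuity.* Now let $n$ be arbitrary. For $v$ of length $k$,

$$Q_n(v)=n^{-1/2}h_k\sum_{s=2-L_k}^{n}\ell_s\,\sigma_{ks}\mathbf 1(v_{ks}=v),$$

where $0\le\ell_s\le\min(n,L_k)e_{ks}$ and the $\ell_s$ depend only on the Bernoulli variables.

Suppose first that $np_k\ge1$. The number $K_v$ of indices $s$ in the sum with $e_{ks}=1$ and $v_{ks}=v$ is binomial with mean $\mu\le2np_k2^{-k}$. Integrating over the signs gives $\mathrm EQ_n(v)^4\le3n^{-2}h_k^4L_k^4\,\mathrm EK_v^2$, and $\mathrm EK_v^2\le\mu+\mu^2$. Summing over the $2^{k-j}$ relevant words we obtain

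$$\mathrm EM_{kn}^4\le c_0^2\,2^{-j}\big[6/(np_k)+12\cdot2^{-k}\big].$$

The sum of these bounds over all $k$ with $np_k\ge1$ is at most $24c_0^22^{-j}$. For the other levels,

$$\sum_{k:\,np_k<1}\mathrm P(M_{kn}\ne0)\le2^{-j}\sum_{k:\,np_k<1}(n+L_k)p_k\le3\cdot2^{-j}.$$

Both bounds are uniform in $n$ and vanish as $j\to\infty$. By (6.1), $Q_n$ is $\mathrm{AL_0EC}$.

If $a(m)>0$ for all $m$, then $a^{-1}(u)\to\infty$ as $u\to0$, so the $u_k$ can be chosen with $L_{k+1}\ge1/p_k$. Orthogonality of the signs gives

$$\mathrm EM_{kn}^2\le2^{-j}n^{-1}h_k^2(n+L_k)p_k\min(n,L_k)^2\le2c_0\,2^{-j}\min(1,n/L_k).$$

Among the levels with $np_k<1$, bound the last minimum by one for the first level and by $np_{k-1}$ for the others. The sum over these levels is then at most $6c_02^{-j}$. Hence $Q_n$ is $\mathrm{AL_2EC}$. ∎

### Example 2: Arbitrarily fast $\rho$-mixing

The construction has two ingredients. A very small correlation is harmless for $\rho$-mixing, but it can be detected from many independent replicates. This is a familiar way of separating $\rho$-mixing from absolute regularity; see Bradley (2005) for references to such examples. We add a percolation process on the tree, which lets the correlation persist only at exceptional random locations.

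Different levels use independent randomness. Fix $k$, put $L=4^k$, and choose $0<r<1/2$ with $4Lr\le\min_{m<2L}a(m)$. A dimension $D=D_k$ will be chosen below.

Every nonempty word of length at most $k$ is *cut* at time $t\in\mathbb Z$ with probability $1/(4L)$, independently across words and times. For $v$ of length $k$ let $\tau_v(t)$ be the last time $s\le t$ at which a prefix of $v$ is cut. With independent standard normal vectors $\zeta_{v,t}$ and $\eta_{v,s,\tau}$ in $\mathbb R^D$, independent of the cuts, define

$$G_{v,t}=\sqrt{1-r}\,\zeta_{v,t}+\sqrt{\frac r{2L}}\sum_{s=t-2L+1}^t\eta_{v,s,\tau_v(t)}.$$

Given the cuts, the coordinates of $G_{v,t}$ are independent Gaussian sequences with unit variance. Their covariance at times $s\ne t$ is

$$g_v(s,t)=r\Big(1-\frac{|t-s|}{2L}\Big)_+\mathbf 1(\tau_v(s)=\tau_v(t)).\tag{6.2}$$

Let $x_{v,t}\in\{-1,1\}^D$ be the vector of signs of $G_{v,t}$. It is uniformly distributed.

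Call two sign vectors *adjacent* if their inner product is at least $rD/4$. In particular, each vector is adjacent to itself. Let $\Theta_v$ consist of the pairs $(v,C)$, where $C$ is a nonempty set of at most $L$ pairwise adjacent vectors, and put

$$q_t(v,C)=L^{-1/2}\big[\mathbf 1(x_{v,t}\in C)-|C|2^{-D}\big].$$

The sequence $(q_t)$ is strictly stationary. Since $|q_t|\le2^{-k}$ at level $k$, we have $|q_t(\theta)-q_t(\theta')|\le2\rho(\theta,\theta')$.

*Mixing.* Given the cuts, each coordinate has covariance matrix $(1-r)I+rK$, where $K$ is positive semidefinite with nonnegative entries and row sums at most $2L$. Linear forms in disjoint sets of times therefore have correlation at most $2Lr/(1-r)\le4Lr$. They are uncorrelated if the sets are at least $2L$ apart. Coordinates, words, and levels are conditionally independent. By (M3), the conditional maximal correlation between the vectors $G_{v,t}$ of all levels with $t\le0$ and those with $t\ge m$ is thus at most $a(m)$.

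Let $F_1$ and $F_2$ be square integrable functions of these two families. By (6.2), $\mathrm E(F_1\mid\text{cuts})$ depends only on the cuts at times $t\le0$, and $\mathrm E(F_2\mid\text{cuts})$ only on those at times $t>m$. The two conditional means are therefore independent, and

$$|\mathrm{Cov}(F_1,F_2)|=|\mathrm E\,\mathrm{Cov}(F_1,F_2\mid\text{cuts})|\le a(m)(\mathrm{Var}F_1\,\mathrm{Var}F_2)^{1/2}.$$

Hence $\lambda(m)\le a(m)$. The same argument shows that within level $k$ the past and the future at distance $2L$ are independent.

*Choice of $D$.* Split $\sum_{t\le n}[\mathbf 1(x_{v,t}=x)-2^{-D}]$ into $2L$ sums of independent terms. By Minkowski's inequality its fourth moment is at most $(2L)^4(n2^{-D}+3n^24^{-D})$. Since $|C|\le L$, summing over $v$ and $x$ gives

$$\mathrm E\max_{v,C}Q_n(v,C)^4\le2^{k+4}L^6\,(n^{-1}+3\cdot2^{-D}).\tag{6.3}$$

Put $N_k=2^{2k+6}L^6$, which does not depend on $D$.

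Let $\Gamma_k$ be the event that, for all $v$ of length $k$ and all $1\le s<t\le N_k$, the vectors $x_{v,s}$ and $x_{v,t}$ are adjacent if $g_v(s,t)\ge r/2$ and are not adjacent if $g_v(s,t)=0$. Given the cuts, their inner product is a sum of $D$ independent signs with mean $(2/\pi)\arcsin g_v(s,t)$. This mean is at least $r/\pi>r/4$ in the first case and zero in the second. Chebyshev's inequality shows that $\mathrm P(\Gamma_k)\to1$ as $D\to\infty$. Choose $D$ so that

$$\mathrm P(\Gamma_k^c)\le2^{-k}N_k^{-2},\qquad N_kL2^{-D}\le2^{-k}.\tag{6.4}$$

*Failure of $\mathrm{AL_0UEC}$.* Each word escapes being cut at times $2,\dots,L$ with probability at least $3/4$. Let $f_i$ be the probability that every word of length $i$ has a prefix that is cut during this period. Then $f_0=0$ and $f_i\le(1/4+3f_{i-1}/4)^2$, so $f_k\le1/9$.

Thus with probability at least $8/9-2^{-k}$ the event $\Gamma_k$ occurs and some $v$ satisfies $g_v(s,t)\ge r/2$ for all $1\le s<t\le L$. Then $C=\{x_{v,1},\dots,x_{v,L}\}$ is admissible, and $Q_L(v,C)\ge1-L2^{-D}>1/2$. By (6.1), $Q_n$ is not $\mathrm{AL_0UEC}$.

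*Local equicontinuity.* If $n\ge N_k$, then (6.3) and (6.4) give $\mathrm EM_{kn}^4\le2^{-k}$. Let $n<N_k$. Since $M_{kn}\le N_k^{1/2}$, the event $\Gamma_k^c$ contributes at most $2^{-k}$ to $\mathrm EM_{kn}^4$.

Let $R_k$ be the largest number of integers in an interval $[s,t]\subseteq[1,n]$ such that none of the first $j$ prefixes of $\xi$ is cut during $(s,t]$ in the construction of level $k$. On $\Gamma_k$, any two times in $[1,n]$ at which $x_{v,\cdot}$ lies in $C$ have nonzero covariance (6.2). For a word $v$ entering $M_{kn}$, the number of such times is therefore at most $\min(2L,R_k)$. The centering term in $Q_n(v,C)$ is at most $(nL)^{1/2}2^{-D}\le2^{-k}$. Hence on $\Gamma_k$

$$M_{kn}\le\max(W_k,2^{-k}),\qquad W_k=\min(2L,R_k)/(nL)^{1/2}.$$

We have $W_k^2\le y_k:=\min(n/4^k,4^{k+1}/n)$, where $y_k\le2$ and $\sum_ky_k\le6$.

Fix $\varepsilon>0$ and let $j$ be so large that $\varepsilon^24^j\ge8$. If $W_k>\varepsilon$, then $\varepsilon^2L<n<4L/\varepsilon^2$ and $R_k>\varepsilon^2L$. Put $h=\lfloor\varepsilon^2L/4\rfloor\ge\varepsilon^2L/8$. One of the at most $32\varepsilon^{-4}$ intervals $(ih,(i+1)h]$ of integers in $[1,n]$ must then contain no cut of the $j$ prefixes. Consequently

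$$\mathrm P(W_k>\varepsilon)\le32\varepsilon^{-4}\big(1-1/(4L)\big)^{jh}\le32\varepsilon^{-4}e^{-j\varepsilon^2/32}.$$

Since $\mathrm EW_k^4\le y_k[\varepsilon^2+2\mathrm P(W_k>\varepsilon)]$, we obtain for all $n$

$$\mathrm E\sup_{k\ge j}M_{kn}^4\le2^{2-j}+6\big[\varepsilon^2+64\varepsilon^{-4}e^{-j\varepsilon^2/32}\big].$$

Letting $j\to\infty$ and then $\varepsilon\to0$ shows that $Q_n$ is $\mathrm{AL_4EC}$. ∎

### Passage to the unit interval

A compact ultrametric space is homeomorphic to a closed subset of $[0,1]$. Identify $\Theta$ with such a subset. Extend each $q_t$ linearly across the gaps, and by constants beyond the extreme points. The extension is a linear isometry from $C(\Theta)$ into $C[0,1]$. It therefore preserves envelopes, mixing coefficients, and equicontinuity of bounded families. The failure of $\mathrm{AL_0UEC}$ persists because the homeomorphism is uniformly continuous.

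Consider the local modulus on one side of a point $x\in[0,1]$. If points of $\Theta$ accumulate at $x$ from that side, then $x\in\Theta$, and the oscillation between $x$ and a nearby point of $\Theta$ is attained on $\Theta$. Otherwise $Q_n$ is linear near $x$ on that side, and its slope is a fixed linear combination of at most two values $Q_n(\theta)$ with $\theta\in\Theta$. These values have bounded fourth moments, since each sequence $q_t(\theta)$ is bounded, centered, and finitely dependent. The local equicontinuity properties are thus preserved, and Theorem 4.3 follows. ∎

## Appendix

The first lemma assembles standard tools for independent summands. We use the Efron–Stein inequality and the symmetrization and contraction inequalities; see Boucheron, Lugosi, and Massart (2013, chs. 3 and 11), where variance bounds of the type (A.1) can also be found.

**Lemma A.1.** *Let $Y_1,\dots,Y_k$ be independent symmetric random elements of $\mathbb R^T$, with $T$ countable. Put $\|y\|=\sup_\tau|y(\tau)|$ and $V=\sum_jY_j$, and let $0<b\le\varepsilon$. If $\mathrm P(\|V\|>\varepsilon)\le1/30$ and $\mathrm P(|V(\tau)|>b)\le1/30$ for all $\tau$, then*

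$$\mathrm P\big(\|V\|>18\varepsilon,\ \max_j\|Y_j\|\le b\big)\le b/\varepsilon.$$

*Proof.* Put $\tilde Y_j=Y_j\mathbf 1(\|Y_j\|\le b)$, $\tilde V=\sum_j\tilde Y_j$, and $Z=\|\tilde V\|$. By symmetry $2\tilde V-V$ has the law of $V$. Hence $\mathrm P(Z>\varepsilon)\le1/15$ and $\mathrm P(|\tilde V(\tau)|>b)\le1/15$.

Let $\sigma_\tau^2=\mathrm E\tilde V(\tau)^2$, so that $\mathrm E\tilde V(\tau)^4\le3\sigma_\tau^4+b^2\sigma_\tau^2$. If $\sigma_\tau^2\ge2b^2$, the Paley–Zygmund inequality would give $\mathrm P(|\tilde V(\tau)|>b)\ge1/14$. Therefore $\sigma^2:=\sup_\tau\sigma_\tau^2\le2b^2$.

Suppose for the moment that $T$ is finite, and let $\tau^*$ attain $Z$. Resampling $\tilde Y_j$ decreases $Z$ by at most the absolute change in $\tilde Y_j(\tau^*)$. The Efron–Stein inequality thus gives $\mathrm{Var}Z\le\sigma^2+\mathrm E\sup_\tau\sum_j\tilde Y_j(\tau)^2$. The function $x^2$ is $2b$-Lipschitz on $[-b,b]$, so symmetrization and contraction bound the last expectation by $\sigma^2+4b\,\mathrm EZ$. Hence

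$$\mathrm{Var}Z\le4b^2+4b\,\mathrm EZ.\tag{A.1}$$

By bounded convergence this holds for countable $T$ as well.

Since $\mathrm P(Z\le\varepsilon)\ge1/2$, we have $(\mathrm EZ-\varepsilon)_+^2\le2\,\mathrm{Var}Z\le8\varepsilon^2+8\varepsilon\,\mathrm EZ$. It follows that $\mathrm EZ\le11\varepsilon$ and $\mathrm{Var}Z\le48b\varepsilon$. Chebyshev's inequality now gives $\mathrm P(Z>18\varepsilon)\le b/\varepsilon$. Finally, $V=\tilde V$ when $\max_j\|Y_j\|\le b$. ∎

In what follows a prime on a random function denotes an independent copy, and $S_n=Q_n-Q_n'$. For a ball $B$ let $\mathrm{osc}_Bf=\sup_{\theta,\theta'\in B}|f(\theta)-f(\theta')|$.

Suppose that $\Theta$ is totally bounded and that $Q_n$ is any $\mathrm{UAL_0EC}$ sequence. Given $\varepsilon>0$, choose $r>0$ with

$$\sup_{\theta'}\limsup_n\mathrm P(w(Q_n,\theta',2r)>\varepsilon/4)<1/200.$$

Let $B_1,\dots,B_N$ be the balls of radius $2r$ around the points of a finite $r$-net. For all large $n$ and all $i$,

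$$\mathrm P(\mathrm{osc}_{B_i}Q_n>\varepsilon/2)\le1/200,\qquad\mathrm P(\mathrm{osc}_{B_i}S_n>\varepsilon)\le1/100.\tag{A.2}$$

We call $(r,B_1,\dots,B_N)$ a *cover for $\varepsilon$*. Any two points at distance less than $r$ lie in a common $B_i$. For $\delta\le r$ we therefore have

$$w(f,\delta)=\max_{i\le N}\|f\|_i,\qquad\|f\|_i=\sup\{|f(\theta)-f(\theta')|:\theta,\theta'\in B_i\cap\Theta_0,\ \rho(\theta,\theta')<\delta\}.\tag{A.3}$$

**Lemma A.2.** *Let $\Theta$ be totally bounded and let $Q_n$ be $\mathrm{UAL_0EC}$. Suppose that for all $b,\eta>0$ there is a $\delta>0$ such that for every large $n$ one can write $S_n=Y_1+\dots+Y_k+R$, where*

(i) *each $Y_j$ is symmetric, and the law of $(Y_1,\dots,Y_k)$ is within $\eta$ in total variation of the product of its marginals;*

(ii) *$\mathrm P(\max_jw(Y_j,\delta)>b)\le\eta$ and $\mathrm P(w(R,\delta)>b)\le\eta$.*

*Then $Q_n$ is $\mathrm{AL_0UEC}$.*

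*Proof.* Fix $\varepsilon>0$ and $0<\eta\le1/100$. Take a cover $(r,B_1,\dots,B_N)$ for $\varepsilon$ and put $b=\varepsilon\eta/N$. Take also a cover for $b$, with first entry $r'$. Apply the hypothesis to $(b,\eta)$. Since (ii) persists when $\delta$ decreases, we may assume that $\delta\le\min(r,r')$.

Let $n$ be large. Let $Y_j^\circ$ be independent with the laws of the $Y_j$, and put $V^\circ=\sum_jY_j^\circ$. By (A.2) for the first cover, together with (i) and (ii),

$$\mathrm P(\|V^\circ\|_i>2\varepsilon)\le1/100+2\eta\le1/30.$$

In the same way the second cover gives $\mathrm P(|V^\circ(\theta)-V^\circ(\theta')|>2b)\le1/30$ whenever $\rho(\theta,\theta')<\delta$.

Apply Lemma A.1, with $(2b,2\varepsilon)$ in place of $(b,\varepsilon)$, to the increments that define $\|\cdot\|_i$. Summing over $i$ yields

$$\mathrm P\big(w(V^\circ,\delta)>36\varepsilon,\ \max_jw(Y_j^\circ,\delta)\le b\big)\le Nb/\varepsilon=\eta.$$

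By (i) and (ii) it follows that $\mathrm P(w(S_n,\delta)>37\varepsilon)\le4\eta$.

On the event $w(Q_n,\delta)>38\varepsilon$, select the first pair in an enumeration of $\Theta_0^2$ that has distance less than $\delta$ and over which the absolute increment of $Q_n$ exceeds $38\varepsilon$. By (A.2), the absolute increment of $Q_n'$ over this pair is at most $\varepsilon$ with conditional probability at least $1/2$. Hence $\mathrm P(w(Q_n,\delta)>38\varepsilon)\le8\eta$ for all large $n$. ∎

The next lemma constructs the decomposition required in Lemma A.2. Its first and third steps adapt the stopping time arguments of Ottaviani and Hoffmann-Jørgensen [Ledoux and Talagrand (1991, ch. 6)]. For $\phi$-mixing sequences such arguments appear in Peligrad (1985).

Let $U_1,\dots,U_m$ be random functions such that $(U_l)$ and $(-U_l)$ have the same joint law. For an interval $J$ of integers write $U_J=\sum_{l\in J}U_l$, with empty sums equal to zero. Put $\mathscr G_l=\sigma(U_i:i\le l)$, $\mathscr H_l=\sigma(U_i:i\ge l+2)$, and

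$$\bar\beta=\max_l\beta(\mathscr G_l,\mathscr H_l),\qquad\gamma=\sup\sum_{l=1}^m|\mathrm P(A_l\cap E_l)-\mathrm P(A_l)\mathrm P(E_l)|.$$

The supremum is over pairwise disjoint events $A_l\in\mathscr G_l$ and arbitrary events $E_l\in\mathscr H_l$. Clearly

$$\gamma\le\min\big\{m\max_l\alpha(\mathscr G_l,\mathscr H_l),\ \max_l\phi(\mathscr G_l,\mathscr H_l)\big\}.\tag{A.4}$$

**Lemma A.3.** *Let $\|\cdot\|_1,\dots,\|\cdot\|_N$ be as in (A.3), let $\varepsilon>0$, and let $\Gamma=\{\max_{i,l}\|U_l\|_i\le\varepsilon\}$. Suppose that $\bar\beta$, $\mathrm P(\Gamma^c)$, and all the probabilities $\mathrm P(\|U_{[1,m]}\|_i>\varepsilon)$ are at most $1/30$. Suppose also that $\gamma\le\kappa^2$ for some $0<\kappa\le1/60$. Then $[1,m]$ has a nonrandom partition into consecutive pieces $J_1,\{l_1\},J_2,\dots,\{l_{k-1}\},J_k$, where the intervals $J_j$ may be empty, such that $k\le3N/\kappa$ and*

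$$\mathrm P\big(\max_{i,j}\|U_{J_j}\|_i>18\varepsilon\big)\le6N^2\kappa+\mathrm P(\Gamma^c).$$

*Proof.* In Steps 1–3 we fix $i$ and suppress it. Let $U_J^*$ be the maximum of $\|U_{J'}\|$ over the subintervals $J'$ of $J$. Call $J$ *light* if $\mathrm P(U_J^*>8\varepsilon)\le\kappa$, and *heavy* otherwise.

*Step 1: $\mathrm P(U_{[1,m]}^*>8\varepsilon)\le1/8$.* For independent symmetric $V_1,V_2$ we have $\mathrm P(\|V_2\|>x)\le2\mathrm P(\|V_1+V_2\|>x)$. Apply this under the product of the laws of $U_{[1,l]}$ and $U_{[l+2,m]}$ to get

$$\mathrm P(\|U_{[l+2,m]}\|>2\varepsilon)\le2\big[\mathrm P(\|U_{[1,m]}\|>\varepsilon)+\mathrm P(\Gamma^c)+\bar\beta\big]\le1/5.$$

Let $T$ be the first $l$ with $\|U_{[1,l]}\|>4\varepsilon$. If $T=l$, $\|U_{[l+2,m]}\|\le2\varepsilon$, and $\Gamma$ occurs, then $\|U_{[1,m]}\|>\varepsilon$. Summing over $l$ gives $(4/5)\mathrm P(T\le m)-\gamma\le2/30$. Hence $\mathrm P(T\le m)\le1/8$. The claim follows because every $U_J$ is a difference of two initial sums.

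*Step 2: A family of heavy intervals, any two of which are separated by at least one index, has at most $1/\kappa$ members.* Otherwise take $K=\lceil1/\kappa\rceil\le2/\kappa$ of them. If $U_{[1,m]}^*\le8\varepsilon$, then $U_J^*\le8\varepsilon$ for each of these intervals. Factoring off one interval at a time costs at most $\gamma$. By Step 1,

$$7/8\le(1-\kappa)^K+K\gamma\le e^{-1}+1/30,$$

which is false.

*Step 3: If $J$ is light, then $\mathrm P(\{\|U_J\|>18\varepsilon\}\cap\Gamma)\le2\kappa^2$.* Let $T$ now be the first $l\in J$ with $U_{J\cap[1,l]}^*>8\varepsilon$. On the event in question $T$ exists. The part of $U_J$ before $T$ has seminorm at most $8\varepsilon$, and the indices $T$ and $T+1$ contribute at most $2\varepsilon$. Hence $U_{J\cap[T+2,m]}^*>8\varepsilon$. The probability is therefore at most

$$\sum_{l\in J}\mathrm P(T=l)\,\mathrm P(U_{J\cap[l+2,m]}^*>8\varepsilon)+\gamma\le2\kappa^2.$$

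*Step 4: The partition.* Let $J_1$ be the longest initial interval of $[1,m]$, possibly empty, that is light for every $i$. If indices remain, let $l_1$ be the next one and repeat the construction on the indices after $l_1$. Continue until some $J_k$ exhausts the remaining indices.

For each $j<k$ the interval $J_j\cup\{l_j\}$ is heavy for some $i$. Two such intervals whose indices $j$ have the same parity are separated by at least one index. Step 2 therefore gives $k-1\le2N/\kappa$, so that $k\le3N/\kappa$. Summing the bound of Step 3 over the $Nk$ pairs $(i,j)$ completes the proof. ∎

**Proof of Theorem 3.1.** Only the 'if' part needs proof. We verify the hypothesis of Lemma A.2 for given $b>0$ and $0<\eta\le1/30$.

Let $U_l=X_{nl}-X_{nl}'$, where $(X_{nl}')$ is an independent copy of the whole row. Then $S_n=U_{[1,m_n]}$. By (M1), (A.4), and Assumption 3.1(a) and (b), we have $\bar\beta\to0$ and $\gamma\to0$.

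Put $\varepsilon=b/18$ and take a cover $(r,B_1,\dots,B_N)$ for $\varepsilon$. Put $\kappa=\eta/(12N^2)$ and $k_0=3N/\kappa$. The functions $c_{nl}$ cancel in $U_l$. By Assumption 3.1(c) there is thus a $\delta\le r$ such that for all large $n$

$$\mathrm P\big(\max_lw(U_l,\delta)>\varepsilon/k_0\big)\le\eta/2.\tag{A.5}$$

For large $n$ we also have (A.2), $\gamma\le\kappa^2$, and $k_0\bar\beta\le\eta$. Hence Lemma A.3 applies.

Put $Y_j=U_{J_j}$ and $R=\sum_{j<k}U_{l_j}$. Each $Y_j$ is symmetric, and condition (i) of Lemma A.2 follows from (M2) because $k\le k_0$. By (A.3), Lemma A.3, and (A.5),

$$\mathrm P\big(\max_jw(Y_j,\delta)>b\big)\le6N^2\kappa+\eta/2=\eta.$$

Finally, (A.5) gives $\mathrm P(w(R,\delta)>b)\le\eta/2$. This proves (ii). ∎

In the next two proofs we split $1,\dots,n$ into consecutive blocks of length $\ell$, the last one possibly shorter, and let $X_{nl}$ be the contribution of block $l$. Then $\alpha_n\le\alpha(\ell)$, $\beta_n\le\beta(\ell)$, and $\phi_n\le\phi(\ell)$. We use $c_{nl}$ to remove the centering, if there is any. Assumption 3.1(c) then holds as soon as the largest normalized block sum of the $d_t$ tends to zero in probability.

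**Proof of Corollary 4.1.** Fix $m$ and take $\ell=\lceil n/m\rceil$. Then $m_n\alpha_n\to0$ and $\beta_n\to0$. The largest block sum of $d_t/n$ has expectation at most

$$\sqrt m\,\ell/n+n^{-1}\sum_{t=1}^n\mathrm Ed_t\mathbf 1(d_t>\sqrt m).$$

The upper limit of this bound as $n\to\infty$ tends to zero as $m\to\infty$. Assumption 3.1 therefore holds if $m$ tends to infinity sufficiently slowly with $n$. ∎

**Proof of Theorem 4.2.** (a) Let $\ell\to\infty$ so slowly that $\ell n^{-1/2}\max_{t\le n}d_t\to0$ in probability. Since $\beta_n\le\phi_n\to0$, Assumption 3.1 holds.

(b) Fix $0<\kappa<1$ and put

$$g=\min\{m\ge1:a(m)\le\kappa m/n\},\qquad u=\kappa g/(2n),\qquad\ell=g\lceil1/\kappa\rceil.$$

Since $a(m)\to0$, we have $g/n\to0$ and $u\to0$. For large $n$,

$$m_n\alpha_n\le(n/g+1)a(g)\le2\kappa,\qquad\beta_n\le\beta(\lceil1/\kappa\rceil).\tag{A.6}$$

For $v\le u$ we have $a^{-1}(v)\ge g$. This is trivial if $g=1$, and otherwise follows from $a(g-1)>\kappa(g-1)/n\ge u$. By (4.3) there are thus numbers $\omega_n\to0$ with $H(v)\le\omega_n(vg)^{-1/2}$ for all $v\le u$. Consequently

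$$gH(u)\le\omega_n(2n/\kappa)^{1/2},\qquad n\int_0^uH(v)\,dv\le\omega_n(2\kappa n)^{1/2}.$$

Every block sum of the $d_t$ is at most $\ell H(u)+\sum_{t\le n}d_t\mathbf 1(d_t>H(u))$. Moreover, (4.2) gives $\mathrm Ed_t\mathbf 1(d_t>H(u))\le\int_0^uH(v)\,dv$. The largest block sum of $n^{-1/2}d_t$ therefore has expectation at most

$$\omega_n\big[\lceil1/\kappa\rceil(2/\kappa)^{1/2}+(2\kappa)^{1/2}\big],$$

which tends to zero for fixed $\kappa$. In view of (A.6), Assumption 3.1 holds if $\kappa$ tends to zero sufficiently slowly with $n$. ∎

**Proof of Theorem 5.1.** We use a fixed number of long blocks, in the spirit of Denker (1986). Fix integers $k,g\ge1$. For large $n$ choose $k$ blocks in $[1,n]$ of length $\ell=\lfloor n/k\rfloor-g$, separated by gaps of length $g$. Let $Y_j$ be the sum of $n^{-1/2}(q_t-q_t')$ over block $j$, and put $R=S_n-\sum_jY_j$.

Each $Y_j$ has the law of $(\ell/n)^{1/2}S_\ell$. By (M1) and (M2), their joint law is within $2k\beta(g)$ of the product law. The remainder $R$ has at most $k(g+1)$ terms, so $\sup_\theta|R(\theta)|\to0$ in probability.

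*Sufficiency.* Given $b,\eta>0$, choose $\delta$ with $c(\delta)<\eta b^2/8$. With $x=b\sqrt k/2$,

$$\limsup_n\mathrm P\big(\max_jw(Y_j,\delta)>b\big)\le2k\limsup_\ell\mathrm P(w(Q_\ell,\delta)>x)=\frac{8x^2}{b^2}\limsup_\ell\mathrm P(w(Q_\ell,\delta)>x).$$

Choose $k$ so large that this is less than $\eta$, and then $g$ so large that $2k\beta(g)\le\eta$. Lemma A.2 now applies.

*Necessity.* Let $Q_n$ be $\mathrm{AL_0UEC}$, and hence $\mathrm{UAL_0EC}$. Put $\psi(\delta)=\limsup_n\mathrm P(w(Q_n,\delta)>1)$ and take $\delta$ with $\psi(\delta)\le1/8$. Let $n=k(\ell+g)$ and $\pi_\ell=\mathrm P(w(S_\ell,\delta)>4\sqrt k)$.

For independent copies $Y_j^\circ$ of the $Y_j$, Lévy's inequality states that $\mathrm P(\max_jw(Y_j^\circ,\delta)>3)\le2\mathrm P(w(\sum_jY_j^\circ,\delta)>3)$. Since $4(k\ell/n)^{1/2}\ge3$ for large $\ell$, it follows that

$$\limsup_\ell\big[1-(1-\pi_\ell)^k\big]\le4\psi(\delta)+4k\beta(g).$$

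The left side does not depend on $g$, so we may let $g\to\infty$. This yields $\limsup_\ell k\pi_\ell\le-\log(1-4\psi(\delta))\le8\psi(\delta)$.

By independence, $\pi_\ell\ge\mathrm P(w(Q_\ell,\delta)>5\sqrt k)\,\mathrm P(w(Q_\ell',\delta)\le1)$. Therefore

$$\limsup_\ell\mathrm P(w(Q_\ell,\delta)>5\sqrt k)\le16\psi(\delta)/k\quad\text{for all }k.$$

By monotonicity in $x$ we conclude that $c(\delta)\le400\,\psi(\delta)$, which tends to zero with $\delta$. ∎

**Proof of Corollary 5.2.** Choose $r_0>0$ with $\sup_{\theta'}\limsup_n\mathrm Ew(Q_n,\theta',2r_0)^p\le1$, and let $\theta_1,\dots,\theta_N$ be an $r_0$-net. Since $w(Q_n,r_0)\le2\max_iw(Q_n,\theta_i,2r_0)$, we have

$$\limsup_n\mathrm Ew(Q_n,r_0)^p\le2^pN.$$

As $p>2$, Markov's inequality gives $c(\delta)=0$ for $\delta\le r_0$. It also shows that $Q_n$ is $\mathrm{UAL_0EC}$. By Theorem 5.1, $Q_n$ is $\mathrm{AL_0UEC}$. For $0<r<p$ and $\delta\le r_0$, Hölder's inequality gives

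$$\mathrm Ew(Q_n,\delta)^r\le\varepsilon^r+[\mathrm Ew(Q_n,r_0)^p]^{r/p}\,\mathrm P(w(Q_n,\delta)>\varepsilon)^{1-r/p},$$

so $Q_n$ is $\mathrm{AL_rUEC}$. The claim for $p=2$ is Theorem 4.3(a) with $a(m)=1/m$ and $H\equiv1$, combined with Remark 2.1. ∎
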